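# Teams of Experts with Costly Observations: A Classification of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crowdsourcing and LLM evaluation systems pay several experts for one task and combine their answers, so the loss belongs to the team. We study online learning of the best team of $K$ priced experts, where querying a team reveals the losses of its sub-teams. We classify all convex classes of mean losses that are closed under relabeling experts and adding irrelevant ones. Apart from a trivial case, there are exactly three regimes. If the class is submodular, the minimax regret is $\widetilde\Theta(\sqrt{KT})$, so the best of $2^K$ teams can be learned at the bandit rate for the best single expert. If it is not submodular and has finite polynomial degree $d$, the regret is $\widetilde\Theta(\sqrt{K^dT})$ for large $T$. In every other case, the best exponent of $T$ in a bound polynomial in $K$ is $2/3$. The submodular bound comes from a new algorithm that samples a nested chain of teams from a stationary distribution. We also prove that majority vote and best-of-set have regret $\widetilde\Theta(K^{1/3}T^{2/3})$ over any given polynomial range of horizons, for a suitable constant price.

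## 1 INTRODUCTION

A requester who pays five annotators rarely follows just one of them. The five labels are put to a vote, averaged, or checked against each other. Similarly, an LLM system may call several models and keep the best answer, or it may need several specialists to complete one task. In each case, what an expert is worth depends on who else was queried.

Reyzin, Saha and Wu [2026] study a learner who pays $p_i$ to observe expert $i$, follows one observed expert, and competes with the best single expert. They ask what happens when the loss is a non-additive function of the queried set, for instance a submodular or supermodular one. This paper answers that question for these two classes, and for every other class with two mild closure properties.

In each round the learner queries a team $S_t\subseteq[K]$, pays $\sum_{i\in S_t}p_i$, and suffers a loss $\ell_t(S_t)$. Having seen the members' outputs, it can also evaluate every sub-team of $S_t$. Regret is measured against the best fixed team, which pays its own loss and prices.

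Two strategies are immediate. Treating each team as a bandit arm gives regret $O(\sqrt{2^KT})$. Occasionally querying everyone gives $\mathrm{poly}(K)\,T^{2/3}$. We determine exactly when the polynomial dependence on $K$ can be combined with the $\sqrt T$ rate, and we find the optimal power of $K$ whenever it can.

### 1.1 RELATED WORK

**Costly Observations.** Seldin et al. [2014], Tucker et al. [2023], Schur et al. [2026] and Reyzin et al. [2026] charge for observations and compete with a single action. Closer to our setting, Zolghadr et al. [2013] compete with predictors that buy sets of features. They show that the coefficient of $\sqrt T$ is exponential in general, and polynomial for linear prediction with square loss.

**Feedback Graphs.** Sub-team feedback is a feedback graph on $2^K$ actions with exponentially large independence number [Alon et al., 2015]. Kocák and Carpentier [2023] showed that large graphs can have a $T^{2/3}$ phase before the $\sqrt T$ phase. These results concern unstructured losses.

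**Online Submodular Minimization.** With full information the minimax regret is $\Theta(\sqrt{KT})$ [Hazan and Kale, 2012]. For bounded costs, bandit convex optimization applied to the Lovász extension gives $\widetilde O(K^{5/2}\sqrt T)$ [Lattimore, 2020], and $\widetilde O(K^{3/2}\sqrt T)$ for i.i.d. losses [Fokkema et al., 2024]. A method that uses only the value $\ell_t(S_t)$ cannot beat $K\sqrt T$, even for linear losses [Dani et al., 2007]. We use sub-team feedback to reach the full-information rate, up to logarithms of $K$.

**Higher-Order Interactions.** Simchowitz et al. [2016] hide a good set in high-order correlations. Han et al. [2021] show that the degree of a link function governs the regret of fixed-size teams under bandit feedback. Our lower bounds use the same cancellation of low-order terms. The form of our classification, and the device of pinning variables, come from dichotomy theorems for valued constraint satisfaction [Cohen et al., 2006].

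**Information-Theoretic Analysis.** Our upper bounds use the framework of Russo and Van Roy [2016], with minimax duality as in Bubeck et al. [2015]. Playing from a fixed-point distribution is inspired by the kernel of Bubeck et al. [2017]. Section 4 adapts the coordinate-wise and square-root potentials of Bubeck and Sellke [2020] and Lattimore and Szepesvári [2019].

**Main Contributions.**

- **A Complete Classification.** Among nontrivial regular classes, submodularity and bounded degree are the only structures that allow regret $\mathrm{poly}(K)\,T^{\alpha}$ with $\alpha<2/3$. Both allow $\alpha=1/2$ (Theorem 1).
- **Near-Optimal Regret for Submodular Losses.** We obtain $O(\sqrt{KT}\log^{5/2}K)$ for all prices, even if the losses change adversarially and are submodular only in expectation (Theorem 5).
- **Near-Optimal Regret for Bounded Degree.** We obtain $O(\sqrt{K^dT\log K})$ (Theorem 6). Up to the logarithm, this is tight for *every* nontrivial, non-submodular regular class of degree $d$ (Corollary 10).
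- **Common Aggregation Rules.** Majority vote and best-of-set force $T^{2/3}$ regret even when each queried expert's loss is observed exactly (Theorem 11).

## 2 PROBLEM SETTING

There are $K\ge2$ experts and $T$ rounds. In round $t$ the learner chooses a team $S_t\subseteq[K]$ and incurs $\ell_t(S_t)+p(S_t)$, where $p(S)=\sum_{i\in S}p_i$. It then observes
$$\ell_t|_{S_t}:=(\ell_t(X))_{X\subseteq S_t}.$$
The empty team is allowed and represents a default action. For each $K$, let $\mathcal F_K$ be a known set of functions $2^{[K]}\to[0,1]$. All logarithms are natural.

**Assumption 1** (Known prices; structured mean losses)**.** *The prices $p_i\in[0,1]$ are fixed and known. The random functions $\ell_1,\dots,\ell_T$ are independent, and an adversary fixes their laws in advance. Each mean $f_t:=\mathbb E[\ell_t]$ lies in $\mathcal F_K$, and $|\ell_t(S)-f_t(S)|\le1$ for all $S$.*

Within a round, the noise at different teams may be arbitrarily correlated. The assumption covers both oblivious adversarial sequences and i.i.d. losses. The regret and the minimax regret are
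$$R_T:=\sum_{t=1}^T\big(f_t(S_t)+p(S_t)\big)-\min_{S}\sum_{t=1}^T\big(f_t(S)+p(S)\big),\qquad \mathcal R(K,T):=\sup_{p}\ \inf_{\text{learner}}\ \sup_{\text{losses}}\ \mathbb E[R_T].$$

We call the class $\mathcal F=(\mathcal F_K)_K$ **regular** if:

1. each $\mathcal F_K$ is convex; and
2. for $g\in\mathcal F_r$ and an injection $\iota:[r]\to[K]$, the function $S\mapsto g(\iota^{-1}(S))$ lies in $\mathcal F_K$.

That is, tasks can be mixed, experts can be renamed, and irrelevant experts can be added. Any family of set functions generates a regular class. The class is **trivial** if every member is minimized at $\emptyset$. In that case, querying nobody has zero regret.

A function is **submodular** if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$. For losses, this means that experts complement each other. Every set function is a unique multilinear polynomial in the indicators $x_i=\mathbf 1\{i\in S\}$. The **degree** of $\mathcal F$ is the supremum of the degrees of its members, over all $K$.

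**Theorem 1** (Classification)**.** *Let $\mathcal F$ be a nontrivial regular class of degree $d\le\infty$. There are constants $c,C>0$, depending only on $\mathcal F$, such that the following hold for all sufficiently large $K$.*

*(i) If every member of $\mathcal F$ is submodular, then for all $T\ge K$,*
$$c\sqrt{KT}\le\mathcal R(K,T)\le C\sqrt{KT}\,\log^{5/2}K.$$

*(ii) If some member is not submodular and $d<\infty$, then*
$$c\sqrt{K^dT}\le\mathcal R(K,T)\le C\sqrt{K^dT\log K}.$$
*The upper bound holds for all $T$, and the lower bound for $T\ge CK^{7d+4}$.*

*(iii) Otherwise, $\mathcal R(K,T)\le C(KT)^{2/3}$. For every $\delta>0$, all sufficiently large $T$ and all $K\ge T^\delta$,*
$$\mathcal R(K,T)\ge T^{2/3-\delta}.$$

*All three lower bounds hold for i.i.d. losses.*

Taking $K=\lceil T^\delta\rceil$ in (iii) rules out every bound $K^{O(1)}T^\alpha$ with $\alpha<2/3$. The supermodular class falls under (iii), since it contains $\prod_{i\le r}(1-x_i)$ for every $r$. For the same reason, so do the classes in which the success probability $1-f$ is submodular, XOS or subadditive, as in multi-agent contracts [Dütting et al., 2023].

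Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 3 MINIMAX REGRET

### 3.1 WARM-UP: OCCASIONALLY QUERYING EVERYONE

Let $\mathcal N=\{S:p(S)\le1\}$. A team outside $\mathcal N$ is worse than the empty team, so $\mathcal N$ contains an optimal team.

**Proposition 2.** *For arbitrary losses, some learner has $\mathbb E[R_T]=O\big(((1+p([K]))\log|\mathcal N|)^{1/3}\,T^{2/3}\big)$.*

*Proof.* The label-efficient forecaster of Cesa-Bianchi et al. [2005] sees the whole loss vector with probability $\alpha$ in each round, independently. For $|\mathcal N|$ actions with losses in $[0,1]$, its expected regret is at most $\sqrt{2T\log|\mathcal N|/\alpha}$. Run it on the costs $\ell_t(S)+p(S)\in[-1,3]$, $S\in\mathcal N$. When it asks for the loss vector, query $[K]$ in place of its chosen team. Then
$$\mathbb E[R_T]\le4\sqrt{2T\log|\mathcal N|/\alpha}+\alpha T(1+p([K])).$$
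Take $\alpha^3=\log|\mathcal N|/((1+p([K]))^2T)$. If this exceeds $1$, the claimed bound is at least of order $T$, and the empty team attains it. □

This proves the upper bound in Theorem 1(iii). For the other upper bounds we pass to a Bayesian problem.

**Lemma 3.** *Fix the prices. Consider instances with independent rounds, means in $\mathcal F_K$, and losses in $\{-1,2\}$. Suppose that, for every finitely supported prior on these instances, some learner has average regret at most $\beta$. Then some learner has $\mathbb E[R_T]\le\beta$ on every instance satisfying Assumption 1.*

*Proof.* The learner can round each observed value in $[-1,2]$ to $\{-1,2\}$, independently and without bias. After rounding there are finitely many deterministic policies. Apply the minimax theorem for bounded games in which one player has finitely many pure strategies. □

**Some Useful Notation.** Fix such a prior, and let $A$ be an optimal team of the random instance. A subscript $t$ on $\mathbb P$, $\mathbb E$, entropy $H$ or mutual information $I$ means conditioning on the history before round $t$. Define
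$$q_t(a)=\mathbb P_t(A=a),\qquad f^a=\mathbb E_t[\ell_t\mid A=a]=\mathbb E_t[f_t\mid A=a],\qquad \bar f=\mathbb E_t[\ell_t].$$
Given the history, the learner's randomization in round $t$ is independent of the instance and of $\ell_t$. The average regret is therefore $\mathbb E\sum_t\mathrm{reg}_t$, where
$$\mathrm{reg}_t=\mathbb E_t\big[(\bar f+p)(S_t)-(f^A+p)(A)\big].$$

### 3.2 ALGORITHM FOR SUBMODULAR LOSSES

The algorithm draws a chain of nested teams and queries one of them. Larger teams in the chain are more informative and are queried less often. The law of the chain is chosen so that the expected cost of the queried team equals the posterior average of a lower estimate of the cost.

Set
$$m=\lceil\log K\rceil+3,\qquad L=\lceil m\log(KT)\rceil,\qquad\rho_r=e^{-r/m}.$$
A *chain* is a sequence $C_0\subseteq\dots\subseteq C_L\subseteq[K]$. We put $C_{-1}=\emptyset$ and $C_{L+1}=[K]$. Its *layers* are $B_r=C_r\setminus C_{r-1}$ for $0\le r\le L+1$.

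Given a distribution $q$ on teams, consider the continuous-time Markov process on chains with the following moves. Each move uses a fresh sample $a\sim q$.

- For $0\le r\le L$, at rate $1$: $\ C_r\leftarrow C_r\cup(a\cap B_{r+1})$.
- For $1\le r\le L$, at rate $\rho_r$: $\ C_r\leftarrow C_{r-1}$.
- At rate $1$: $\ C_0\leftarrow C_0\cap a$.

The moves preserve nesting and the state space is finite. Let $\pi_q$ be any stationary distribution.

---

**Algorithm 1** `CHAIN`

**Require:** experts $[K]$, horizon $T$, prices, prior on instances

**for** $t=1$ **to** $T$ **do**

1. Compute the posterior $q_t$ of the optimal team.
2. Draw a chain $\mathbf C\sim\pi_{q_t}$.
3. Independently draw $J\in\{0,\dots,L\}$ with $\mathbb P(J\ge r)=\rho_r$.
4. Query $S_t=C_J$ and record $O_t=(\mathbf C,J,\ell_t|_{S_t})$.

**end for**

---

**Regret Analysis of Algorithm 1.** For a chain, a set function $G$ and a team $a$, define
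$$\Phi(G,a)=G(\emptyset)+\sum_{r=0}^{L+1}\Big[G\big(C_{r-1}\cup(a\cap B_r)\big)-G(C_{r-1})\Big].$$
Also put $\tau_r=\rho_r\exp(2+2r/m^2)$.

**Lemma 4.** *Let $\mathbf C\sim\pi_q$, $A\sim q$ and $J$ be independent, and let $y_i=\mathbb P(i\in A)$.*

*(a) If $G$ is submodular, then $\Phi(G,a)\le G(a)$ for every chain and every $a$.*

*(b) For every set function $G$, $\ \mathbb E[\Phi(G,A)]=\mathbb E[G(C_J)]$.*

*(c) For $1\le r\le L+1$, $\ \mathbb P(A\cap B_r\ne\emptyset)\le K\rho_{r-1}$.*

*(d) For $0\le r\le L$, the probability that $B_r$ contains an expert $i$ with $y_i>\tau_r$ is at most $\rho_r^2$.*

*Proof.* (a) Apply submodularity to $C_{r-1}$ and $a\cap C_r$. The $r$-th summand of $\Phi$ is at most $G(a\cap C_r)-G(a\cap C_{r-1})$, and these bounds telescope.

(b) By stationarity, the expected drift of $G(C_r)$ is zero. Hence
$$\mathbb E\big[G(C_r\cup(A\cap B_{r+1}))-G(C_r)\big]=\begin{cases}\rho_r\,\mathbb E[G(C_r)-G(C_{r-1})],&1\le r\le L,\\ \mathbb E[G(C_0)-G(C_0\cap A)],&r=0.\end{cases}\tag{1}$$
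The term $G(\emptyset)$ and the summand of index $0$ in $\Phi$ add up to $G(C_0\cap A)$. Substituting (1) for the other summands gives
$$\mathbb E[\Phi(G,A)]=\mathbb E\Big[G(C_0)+\sum_{r=1}^L\rho_r\big(G(C_r)-G(C_{r-1})\big)\Big]=\mathbb E[G(C_J)].$$

(c) Taking $G(S)=\mathbf 1\{i\in S\}$ in (1) gives
$$y_i\,\mathbb P(i\in B_{r+1})\le\rho_r\,\mathbb P(i\in B_r)\qquad(0\le r\le L).\tag{2}$$
Therefore $\mathbb P(A\cap B_r\neq\emptyset)\le\sum_iy_i\,\mathbb P(i\in B_r)\le K\rho_{r-1}$.

(d) Let $n=\lceil\log K+2r/m\rceil$. Since $n\le m+2r/m$, we have $\tau_r\ge e^{1-(r-n)/m}$. If $y_i>\tau_r$, then $\tau_r<1$, so $n<r$. Applying (2) $n$ times gives
$$\mathbb P(i\in B_r)\le(\rho_{r-n}/y_i)^n\le e^{-n}\le\rho_r^2/K.$$
A union bound over $i$ completes the proof. □

Part (d) explains the rate. Layer $r$ is observed only with probability $\rho_r$. However, each of its members belongs to $A$ with probability at most about $\rho_r$, so only about $K\rho_r$ units of entropy are at stake there. The two factors cancel.

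**Theorem 5** (Regret for Submodular Losses)**.** *Suppose all mean losses are submodular. For all prices and every prior as in Lemma 3, Algorithm 1 has average regret $O(\sqrt{KT}\log^{5/2}K)$, with a universal constant. Hence the same bound holds for $\mathcal R(K,T)$.*

*Proof of Theorem 5.* **Step 1: decomposition by layers.** Each $f^a+p$ is submodular, because $f^a$ is a mixture of submodular functions. By Lemma 4(a,b) and the linearity of $\Phi$ in $G$,
$$\mathrm{reg}_t\le\mathbb E_t\big[\Phi(\bar f+p,A)-\Phi(f^A+p,A)\big]=\mathbb E_t\big[\Phi(\bar f-f^A,A)\big].$$
The prices have cancelled. The term $(\bar f-f^A)(\emptyset)$ has mean zero. Writing $W_r=A\cap B_r$, we get $\mathrm{reg}_t\le\sum_{r=0}^{L+1}\delta_{t,r}$, where
$$\delta_{t,r}=\mathbb E_t\big[(\bar f-f^A)(C_{r-1}\cup W_r)-(\bar f-f^A)(C_{r-1})\big].$$
By Lemma 4(c), $\delta_{t,L+1}\le2K\rho_L\le2/T$. From now on, fix $r\le L$ and let $u=r/m$.

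**Step 2: regret and information.** Fix the chain and a value $w$ of $W_r$. The statistic $\ell_t(C_{r-1}\cup w)-\ell_t(C_{r-1})$ is a function of $\ell_t|_{C_r}$. It lies in $[-3,3]$ and vanishes if $w=\emptyset$.

The conditional contribution to $\delta_{t,r}$ is the mean of this statistic minus its mean given $W_r=w$. By Pinsker's inequality, this is at most $\sqrt{18\,\mathrm{KL}_w}$, where $\mathrm{KL}_w$ is the divergence of the law of $\ell_t|_{C_r}$ given $W_r=w$ from its unconditional law. Cauchy–Schwarz over $w$ yields
$$\delta_{t,r}\le\mathbb E_{\mathbf C}\sqrt{18\,\mathbb P_t(W_r\ne\emptyset\mid\mathbf C)\;I_t(W_r;\ell_t|_{C_r})},\tag{3}$$
where the mutual information is computed with the chain held fixed.

When $J\ge r$, the learner sees $\ell_t|_{C_r}$. Hence, for every set $D\subseteq[K]$ determined by the history,
$$I_t(A\cap D;O_t)\ge\rho_r\,\mathbb E_{\mathbf C}\,I_t(A\cap D;\ell_t|_{C_r}).\tag{4}$$
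Define
$$D_t=\{i:\mathbb P_s(i\in A)\le\tau_r\text{ for some }s\le t\},\qquad D_0=\emptyset.$$
If $B_r\subseteq D_t$, then $W_r$ is a function of $A\cap D_t$. By Lemma 4(d), this inclusion fails with probability at most $\rho_r^2$, and in that case we use that $W_r$ is a function of $A$.

By Lemma 4(c), $\mathbb P_t(W_r\ne\emptyset)\le\kappa_r:=\min\{1,e^{m-u}\}$. Split (3) according to whether $B_r\subseteq D_t$, and apply Cauchy–Schwarz and (4) to each part:
$$\delta_{t,r}\le\sqrt{18\,(\kappa_r/\rho_r)\,I_t(A\cap D_t;O_t)}+\sqrt{18\,\rho_r\,I_t(A;O_t)}.\tag{5}$$

**Step 3: entropy accounting.** An expert that enters $D_t$ in round $t$ has posterior probability $y\le\tau_r$ of belonging to $A$. Its indicator has entropy at most $y(1+\log(1/y))\le\tau_r(1+u)$. By subadditivity,
$$H_t(A\cap D_t)\le H_t(A\cap D_{t-1})+|D_t\setminus D_{t-1}|\,\tau_r(1+u).$$
Also, $I_t(A\cap D_t;O_t)=H_t(A\cap D_t)-\mathbb E_tH_{t+1}(A\cap D_t)$. Each expert enters at most once, so telescoping gives
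$$\mathbb E\sum_tI_t(A\cap D_t;O_t)\le K\tau_r(1+u).$$
Likewise, $\mathbb E\sum_tI_t(A;O_t)\le H(A)\le K$.

**Step 4: summation.** By (5) and Cauchy–Schwarz over rounds,
$$\mathbb E\sum_t\delta_{t,r}\le\sqrt{18KT}\,\Big(e^{1+u/m}\sqrt{\kappa_r(1+u)}+e^{-u/2}\Big).$$
For $r\le m^2$, the first term in parentheses is $O(\sqrt m)$. For $u=m+v$ with $v>0$, it is at most $e^{2-v/4}\sqrt{1+m+v}$, because $m\ge4$. Since $v$ advances in steps of $1/m$, these remaining terms sum to $O(m^{3/2})$. The terms $e^{-u/2}$ sum to $O(m)$. The total regret is thus $O(m^{5/2}\sqrt{KT})+2$, and Lemma 3 gives the minimax bound. □

## 4 DEGREE-DEPENDENT REGRET

We now consider mean losses of degree at most $d$. A single query estimates every coefficient supported inside the queried team. The key fact is that these estimates have a bounded sum of squares, however large the team is.

For disjoint $U$ and $X$, define the mixed difference
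$$\partial_Ug(X)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,g(X\cup U').$$

**Theorem 6** (Regret for Bounded Degree)**.** *If all mean losses have degree at most $d$, then $\mathcal R(K,T)\le C_d\sqrt{K^dT\log K}$, where $C_d$ depends only on $d$.*

*Proof of Theorem 6.* Write $f_t(S)=\sum_{U\subseteq S}\theta_t(U)$. Here $U$ ranges over the $n=\sum_{j\le d}\binom Kj$ sets of size at most $d$.

**Step 1: estimation.** For $U\subseteq S_t$ and $\mu\in(0,1)$, let $D_U^\mu g$ be the mean of $\partial_Ug(X)$ when $X$ contains each element of $S_t\setminus U$ independently with probability $\mu$. Parseval's identity for the $\mu$-biased product measure gives
$$\sum_{U\subseteq S_t}(\mu(1-\mu))^{|U|}\,(D^\mu_U\ell_t)^2\le4.$$
Moreover, $D_U^\mu f_t=\sum_{U\subseteq U'\subseteq S_t}\theta_t(U')\,\mu^{|U'\setminus U|}$ is a polynomial in $\mu$ of degree at most $d$, with constant term $\theta_t(U)$.

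For $U\subseteq S_t$, let $Z_U$ be the Lagrange extrapolation of $D_U^\mu\ell_t$ to $\mu=0$ from the nodes $j/(d+2)$, $1\le j\le d+1$. Otherwise let $Z_U=0$. Given the instance and $S_t$, the mean of $Z_U$ is $\theta_t(U)\mathbf 1\{U\subseteq S_t\}$. Furthermore, $\sum_UZ_U^2\le V^2$ always, for some $V$ depending only on $d$.

**Step 2: an identity for the regret.** In the setting of Lemma 3, use Thompson sampling: $S_t\sim q_t$. Let
$$y_U=\mathbb P_t(U\subseteq A),\qquad\lambda_U=\mathbb P_{t+1}(U\subseteq A)/y_U,$$
omitting sets with $y_U=0$. Then $\mathbb E_t[Z_U]=y_U\mathbb E_t[\theta_t(U)]$ and $\mathbb E_t[Z_U\lambda_U]=\mathbb E_t[\theta_t(U)\mathbf 1\{U\subseteq A\}]$. The expected prices of $S_t$ and $A$ are equal, so
$$\mathrm{reg}_t=\sum_U\mathbb E_t[Z_U(1-\lambda_U)]\le\sum_U\mathbb E_t\Big[2|Z_U|\,\big|\sqrt{\lambda_U}-1\big|+|Z_U|\big(\sqrt{\lambda_U}-1\big)^2\Big].\tag{6}$$

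**Step 3: a potential.** Define
$$h_U=\mathbb E_t\big(\sqrt{\lambda_U}-1\big)^2,\qquad w_U=\frac{n\sqrt{y_U}}{1+n\sqrt{y_U}},\qquad Q_t=\sum_Uw_Uh_U.$$
In one round, $\log(1+n\sqrt{y_U})$ changes by $\log(1+w_U(\sqrt{\lambda_U}-1))\le w_U(\sqrt{\lambda_U}-1)$. This upper bound has mean $-w_Uh_U/2$, because $\mathbb E_t\lambda_U=1$. Hence
$$\mathbb E\sum_tQ_t\le2n\log(1+n).$$

**Step 4: bounding (6).** Since $\mathbb E_tZ_U^2\le V^2y_U$ and $1/w_U=1+1/(n\sqrt{y_U})$, we have $\sum_U\mathbb E_tZ_U^2/w_U\le2V^2$. By Cauchy–Schwarz, the first terms in (6) sum to at most $2V\sqrt{2Q_t}$.

The second term for $U$ is at most $V\min\{h_U,2y_U\}$. Here we use $(\sqrt\lambda-1)^2\le\lambda+1$ and $\mathbb E_t[\lambda_U\mid S_t]=1$. There are two cases.

- If $y_U\ge n^{-2}$, then $w_U\ge1/2$, and the minimum is at most $2w_Uh_U$.
- Otherwise $w_U\ge n^2y_U/2$, and the minimum is at most $\sqrt{2y_Uh_U}\le2\sqrt{w_Uh_U}/n$.

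Thus $\mathrm{reg}_t\le5V\sqrt{Q_t}+2VQ_t$, and the total regret is
$$O\Big(V\sqrt{Tn\log(1+n)}+Vn\log(1+n)\Big).$$
If $T\ge n\log(1+n)$, the first term dominates. Otherwise the empty team has regret at most $T\le\sqrt{Tn\log(1+n)}$. Lemma 3 completes the proof. □

## 5 LOWER BOUND ANALYSIS

We show that one violation of submodularity, together with one interaction of high order, is enough to hide a good team among many decoys. We use the following form of the standard change-of-measure argument.

**Lemma 7.** *Fix the prices. Let $P_0,\dots,P_M$, with $M\ge4$, be laws for one round's loss function. Let $P_j^S$ be the law of $\ell|_S$ under $P_j$, and let $\Delta_j(S)$ be the excess expected cost of $S$ over the best team under $P_j$. Suppose that $\Delta,\kappa,\gamma>0$ satisfy $\kappa T\le M/16$, and that:*

*(a) the sets $\mathcal T_j=\{S:\Delta_j(S)<\Delta\}$, $1\le j\le M$, are disjoint;*

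*(b) for every $S$, $\ \frac1M\sum_{j=1}^MD_{\mathrm{KL}}(P_0^S\|P_j^S)\le\kappa\big(\frac1M+\frac{\Delta_0(S)}\gamma\big)$.*

*Then every learner has $\mathbb E[R_T]\ge\min\{\Delta T/2,\ \gamma/(16\kappa)\}$ on one of these $M+1$ i.i.d. instances.*

*Proof.* Suppose that $\mathbb E_0[R_T]<\gamma/(16\kappa)$. By (b) and the chain rule, the divergence between the transcripts under $P_0$ and $P_j$ is at most $1/8$ on average over $j$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/4$.

Let $N_j$ count the rounds with $S_t\in\mathcal T_j$. By (a), $\sum_jN_j\le T$. So the average of $\mathbb E_j[N_j]$ is at most $T/M+T/4\le T/2$, and some $j$ has $\mathbb E_j[R_T]\ge\Delta T/2$. □

### 5.1 A LOWER BOUND FOR EVERY REGULAR CLASS

**Gadgets.** Let $\mathcal F$ be regular and nontrivial. A *gadget* is a member $g$ of the class together with disjoint sets $U,X$ of its arguments. Its *coefficient* is $\partial_Ug(X)$, the top coefficient of the function $U'\mapsto g(X\cup U')$ on subsets of $U$. We use up to three gadgets.

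1. Gadget 1 has $|U|=1$ and coefficient $-\beta_1\in[-1,0)$. It exists by nontriviality.
2. Gadget 2 has $|U|=2$ and coefficient $\beta_2\in(0,2]$. It exists if some member is not submodular, since submodularity is equivalent to all second differences being nonpositive.
3. Gadget 3 has $|U|=D$ and coefficient $\beta_3\ne0$. It exists for every integer $1\le D\le d$, since a coefficient of order at least $D$ is a signed sum of differences of order $D$.

**Pinning.** Choose $g_0$ in the class that is not minimized at $\emptyset$, and let $Q\neq\emptyset$ be an inclusion-minimal minimizer. Let $r$ bound the number of arguments of $g_0$ and of the gadgets in use, and put $K_0=r|Q|+r$. Divide $K\ge N+K_0$ experts into:

- $N$ *workers*, whose prices are set later;
- $r$ disjoint copies of $Q$, called *anchors*, with price $0$;
- at least $r$ *blocked* experts, with price $1$.

A team is *clean* if it contains every anchor and no blocked expert.

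Let $f_{\rm pin}\in\mathcal F_K$ be the average of $r$ copies of $g_0$. Each sends $Q$ to its own copy among the anchors, and its other arguments to blocked experts. Then $f_{\rm pin}\ge g_0(Q)$, with equality on clean teams. By minimality of $Q$, there is a constant $\omega\in(0,1/8]$, independent of $N$ and $K$, such that
$$\tfrac12\big(f_{\rm pin}(S)-g_0(Q)\big)+\#\{\text{blocked experts in }S\}\ge4\omega\quad\text{whenever }S\text{ is not clean}.\tag{7}$$

To *apply* a gadget to a tuple of distinct workers, send $U$ to the tuple, $X$ to fixed anchors, and the other arguments to fixed blocked experts. The result lies in $\mathcal F_K$. On clean teams it agrees with $U'\mapsto g(X\cup U')$.

**Proposition 8.** *Every nontrivial regular class has $\mathcal R(K,T)\ge c\sqrt{KT}$ for $T\ge K\ge2K_0$, on i.i.d. losses.*

The proof uses only Gadget 1 and is given in Appendix A.

For the main construction, fix positive integers $s,b,n$ and an even $k\ge2$. Put $D=sb$, $M=n^s$ and $N=Dnk$. Index the workers by
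$$(j,e,v,i)\in[s]\times[b]\times[n]\times[k],$$
and call these coordinates the *row*, *side*, *block* and *position*. For each $a\in[n]^s$ and $j\in[s]$, choose $\chi_{a,j}\in\{\pm1\}^k$ with coordinate sum zero. Define
$$\phi_a(S)=\prod_{j=1}^s\prod_{e=1}^b\Big(\frac1k\sum_{i=1}^k\chi_{a,j}(i)\,x_{j,e,a_j,i}\Big).$$

**Theorem 9** (General Lower Bound)**.** *Let $\mathcal F$ be regular and nontrivial, with degree at least $D$ and a member that is not submodular. Suppose that $M\ge4$, $1\le\Lambda\le M$, and $\sum_a|\phi_a(S)|\le\Lambda$ for all $S$. Then, on i.i.d. losses,*
$$\mathcal R(K,T)\ge c\sqrt{MT}\qquad\text{whenever }K\ge N+K_0\text{ and }T\ge CM^3\Lambda^4N^4.$$
*The constants $c,C,K_0$ depend only on $\mathcal F$ and $D$.*

*Proof of Theorem 9.* **Step 1: a penalty.** Two workers *conflict* if they have the same row and different blocks. Define
$$\mathrm{Pen}(S)=\sum_{j,e}\Big(\sum_{v,i}x_{j,e,v,i}-\frac k2\Big)^2+\#\{\text{conflicting pairs in }S\}.$$
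This is a nonnegative integer. Call $S$ *proper* if it is clean and $\mathrm{Pen}(S)=0$. A proper team uses one block $a_j$ in each row $j$, with $k/2$ workers on each side. We call $a$ its *type*.

Order the workers arbitrarily. For some $c_{uu'}\in\{0,1,2,3\}$,
$$\mathrm{Pen}=\sum_{u<u'}c_{uu'}x_ux_{u'}+(1-k)\sum_ux_u+\text{const}.$$
Let $f_{\rm pen}\in\mathcal F_K$ be the mixture with:

- weight $1/(2N)$ on Gadget 1 applied to each worker;
- weight $\beta_1c_{uu'}/(12N^2)$ on Gadget 2 applied to each pair $u<u'$;
- the remaining weight, which is at least $3/8$, on $f_{\rm pin}$.

Put $\eta=\beta_1\beta_2/(12N^2)$. On clean teams, $f_{\rm pen}-\eta\,\mathrm{Pen}$ is affine. Its coefficient at $x_u$ differs from $-\beta_1/(2N)$ by at most $\beta_1(3N+2k)/(12N^2)\le5\beta_1/(12N)$. This coefficient therefore equals $-\pi_u$ for some $\pi_u\in[0,1/N]$.

Give worker $u$ the price $\omega\pi_u$. The function $f_{\rm pen}+\sum_u\pi_ux_u$ takes values in $[0,2]$, and on clean teams it equals $\eta\,\mathrm{Pen}$ plus a constant.

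**Step 2: perturbations inside the class.** Fix $a$. For each pair $(j,e)$, choose a position $i_{j,e}$ uniformly and independently. Apply Gadget 3 to the $D$ workers $(j,e,a_j,i_{j,e})$, in a fixed order of the pairs $(j,e)$. Call the resulting random function $G_a$, and let $\sigma=\prod_{j,e}\chi_{a,j}(i_{j,e})$.

For fixed $S$, the value $G_a(S)$ is a multilinear polynomial in the indicators of these $D$ workers. Its coefficients depend only on the anchors and blocked experts in $S$. Let $\psi(S)$ be its top coefficient, so that $|\psi|\le2^D$ and $\psi=\beta_3$ on clean teams. Every $\chi_{a,j}$ sums to zero, so all other monomials cancel in the signed average:
$$\mathbb E[\sigma G_a]=\psi\phi_a.$$
For $|\theta|\le1$, the weights $1+\theta\sigma$ are nonnegative with mean one. Hence $\mathbb E[G_a]+\theta\psi\phi_a\in\mathcal F_K$.

Put $w=\omega\eta/2$ and
$$f_0=(1-\omega-w)f_{\rm pin}+\omega f_{\rm pen}+\frac wM\sum_a\mathbb E[G_a].$$
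By convexity,
$$f_0+\theta\psi\phi_a\in\mathcal F_K\qquad\text{for all }a\text{ and all }|\theta|\le w/M.\tag{8}$$

**Step 3: costs under $f_0$.** On a proper team of type $a'$, the $D$ indicators in $G_a$ are independent with means $\frac12\mathbf 1\{a_j=a'_j\}$. The average of $\mathbb E[G_a]$ over $a$ is therefore the same on all proper teams. So all proper teams have the same cost $F^*$ under $f_0+p$.

A clean improper team costs at least $F^*+\omega\eta-w=F^*+w$. By (7), a team that is not clean costs at least $F^*+4\omega-2\omega-w\ge F^*+w$.

**Step 4: the instances.** Choose $C$ so that the hypothesis on $T$ gives $T\ge M^3\Lambda^4/w^2$. Let
$$\varepsilon=\tfrac14\sqrt{M/T}\le w/M,\qquad\nu=\mathrm{sgn}(\beta_3)\,2^{-D-1}.$$
With independent signs $\xi_a,\xi'_a\in\{\pm1\}$, define
$$\ell(S)=f_0(S)-\nu\psi(S)\cdot\begin{cases}\sum_a\xi_a\phi_a(S),&\text{if }S\text{ has no conflicting pair},\\ \Lambda^{-1}\sum_a\xi'_a\phi_a(S),&\text{otherwise}.\end{cases}$$
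In the first case at most one $\phi_a(S)$ is nonzero. So $|\ell-f_0|\le1/2$ in both cases, and $\ell$ is within $1$ of its mean.

Under $P_0$ all signs are fair. Under $P_a$ we have $\mathbb E\xi_a=\varepsilon$ and $\mathbb E\xi'_a=\Lambda\varepsilon\le1/2$, and all other signs are fair. The mean loss under $P_a$ is $f_0-\nu\varepsilon\psi\phi_a$, which lies in $\mathcal F_K$ by (8). Thus Assumption 1 holds.

**Step 5: applying Lemma 7.** Consider the proper team of type $a$ that uses the positions where $\chi_{a,j}=+1$. It has $\phi_a=2^{-D}$, so under $P_a$ it costs $F^*-\Delta$, with $\Delta=|\nu\beta_3|2^{-D}\varepsilon$. Proper teams of other types cost $F^*$. Improper teams cost at least $F^*+w-\varepsilon/2\ge F^*$. Hence $\mathcal T_a$ contains only proper teams of type $a$, and condition (a) holds.

The divergence from a fair sign to a sign with mean $z\le1/2$ is $-\frac12\log(1-z^2)\le z^2$. If $S$ is proper of type $a$, then $\ell|_S$ depends only on $\xi_a$, so the average divergence is at most $\varepsilon^2/M$. If $S$ is improper, each divergence is at most $2\Lambda^2\varepsilon^2$, and $\Delta_0(S)\ge w$. So condition (b) holds with $\kappa=\varepsilon^2$ and $\gamma=w/(2\Lambda^2)$.

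Since $\kappa T=M/16$, Lemma 7 gives
$$\mathcal R(K,T)\ge\min\Big\{\frac{\Delta T}2,\ \frac{wT}{2\Lambda^2M}\Big\}\ge c\sqrt{MT}.\qquad\square$$

To approach the exponent $2/3$, we need $\Lambda$ to be a very small power of $M$. We achieve this by letting the block chosen in each row determine the signs used in the previous row.

**Corollary 10.** *The lower bounds in Theorem 1(ii) and (iii) hold.*

*Proof.* For (ii), take $s=d$, $b=1$, $k=2$, $\chi_{a,j}=(1,-1)$ and $n=\lfloor(K-K_0)/(2d)\rfloor$. Apply Theorem 9 with $\Lambda=M=\Theta(K^d)$.

For (iii), fix any $s$. Take $b=2$, and let $k=n+1$ be a power of two. Let $\chi_1,\dots,\chi_n$ be the nonconstant rows of the $k\times k$ Sylvester–Hadamard matrix. Set $\chi_{a,j}=\chi_{a_{j+1}}$, where $a_{s+1}=a_1$. For a fixed team, define
$$Y_{j,e}(v,v')=\frac1k\sum_i\chi_{v'}(i)\,x_{j,e,v,i},\qquad W_j(v,v')=|Y_{j,1}(v,v')\,Y_{j,2}(v,v')|.$$
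Bessel's inequality gives $\sum_{v'}Y_{j,e}(v,v')^2\le1$. By Cauchy–Schwarz, each nonnegative $n\times n$ matrix $W_j$ has row sums at most $1$. So does their product, and therefore
$$\sum_a|\phi_a(S)|=\mathrm{tr}(W_1\cdots W_s)\le n.$$

Theorem 9 thus applies with $\Lambda=n$ and $N=2sn(n+1)$, whenever $T\ge C'n^{3s+12}$. For large $T$, take the largest admissible $n$, so that $n=\Theta(T^{1/(3s+12)})$. Put $\delta_s=2/(3s+12)$. The construction needs $O(T^{\delta_s})$ experts and forces regret
$$\Omega\big(\sqrt{n^sT}\big)=\Omega\big(T^{2/3-\delta_s}\big).$$
Choose $s$ with $\delta_s<\delta$. □

Together with Propositions 2 and 8 and Theorems 5 and 6, this proves Theorem 1.

### 5.2 A LOWER BOUND FOR COMMON AGGREGATION RULES

Theorem 9 designs the noise across sub-teams. For two common rules, the $T^{2/3}$ rate already appears when the team's loss is a fixed function of its members' losses $z_t(i)\in\{0,1\}$.

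- *Best-of-set:* $\ell_t(S)=\prod_{i\in S}z_t(i)$.
- *Majority vote:* $\ell_t(S)$ is $1$, $\frac12$ or $0$ according as more than half, exactly half or fewer than half of the members err.

The adversary chooses the laws of the independent vectors $z_t$. Sub-team feedback now amounts to observing $z_t(i)$ for $i\in S_t$, which is the feedback in Reyzin et al. [2026].

**Theorem 11** (Majority Vote and Best-of-Set)**.** *For either rule and every integer $n\ge2$, there are a common price $p\in(0,1)$ and constants $c,C>0$ with the following property. For all sufficiently large $K$ and all $K\le T\le K^n$, the minimax regret at price $p$ lies between $cK^{1/3}T^{2/3}$ and $C(K\log K)^{1/3}T^{2/3}$.*

The proof is given in Appendix A.

## 6 CONCLUSION

We classified the regret of learning a team of priced experts for every regular class of mean losses. Complementary experts can be learned at nearly the full-information rate, whatever their prices. Once the class allows any substitution between experts, its degree determines the power of $K$. If that degree is unbounded, no algorithm with polynomial dependence on $K$ has a better exponent of $T$ than occasionally querying everyone.

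Several questions remain open. Theorems 5 and 6 use minimax duality and do not give polynomial-time algorithms. We have not determined the exact logarithmic factors, or the exact dependence on $K$ in the third regime. Finally, the classification allows bounded noise. If every realized loss function must itself lie in the class, our upper bounds still hold, but further classes may admit $\sqrt T$ regret.

## A APPENDIX FOR SECTION 5

### A.1 PROOF OF PROPOSITION 8

We embed the usual hypercube lower bound in the class. Use $N=K-K_0\ge K/2$ workers, each with price $\omega\beta_1/(2N)$. Let $\varepsilon=\frac14\sqrt{N/T}$, and draw $\sigma\in\{\pm1\}^N$ uniformly.

In each round, draw a uniform worker $u$ and $\zeta\sim\mathrm{Bernoulli}((1+\varepsilon\sigma_u)/2)$. Set
$$\ell=(1-\omega\zeta)f_{\rm pin}+\omega\zeta\,G_u,$$
where $G_u$ is Gadget 1 applied to $u$. Both $\ell$ and its mean lie in $\mathcal F_K$. We may reveal $(u,\zeta)$ to the learner after each round.

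By (7), a team that is not clean costs more than the clean team with the same workers. A clean team has expected cost
$$\text{const}-\frac{\omega\beta_1\varepsilon}{2N}\sum_u\sigma_ux_u.$$
So each worker with $x_u\ne\mathbf 1\{\sigma_u=1\}$ contributes at least $\omega\beta_1\varepsilon/(2N)$ to the regret of the round.

The laws of the revealed data under $\sigma$ and under $\sigma$ with one coordinate flipped have divergence at most $3\varepsilon^2T/N=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Each worker is therefore decided wrongly with probability at least $1/3$ in each round. The regret averaged over $\sigma$ is at least $\omega\beta_1\varepsilon T/6=\Omega(\sqrt{KT})$. □

### A.2 PROOF OF THEOREM 11

The upper bound follows from Proposition 2, since $|\mathcal N|\le(K+1)^{1/p}$.

For the lower bound, let the $z(i)$ be i.i.d. $\mathrm{Bernoulli}(1/3)$ under $P_0$. Let $e(j)$ be the expected loss of a team of size $j$. For both rules, $e(j)>0$ and $e(j)\to0$. Hence the minimizers of $e(j)+pj$ tend to infinity as $p\to0$, and the minimizer is unique for all but countably many $p$. Fix $p$ with a unique minimizer $k\ge n$. Then there is $c_0>0$, independent of $K$, such that
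$$\Delta_0(S)\ge c_0\max\{1,|S|\}\qquad\text{whenever }|S|\ne k.$$

View the loss of a team of size $k$ as a polynomial in its members' $z(i)$. Its top coefficient $\beta$ is nonzero. For best-of-set, $\beta=1$. For majority vote, $e(2j)=e(2j-1)$, since removing a random member of an even team breaks ties fairly. So $k=2j+1$ is odd, and
$$\beta=\sum_{l=0}^j(-1)^l\binom kl=(-1)^j\binom{2j}j\ne0.$$

Let $\varepsilon=c_1(K/T)^{1/3}$, with $c_1\le\min\{c_0,1/2\}$. For each of the $M=\binom Kk$ teams $A$ of size $k$, let $P_A$ have density
$$1-\mathrm{sgn}(\beta)\,\varepsilon\prod_{i\in A}\big(z(i)-\tfrac13\big)$$
with respect to $P_0$. If $A\not\subseteq S$, then $P_A^S=P_0^S$. In all cases $D_{\mathrm{KL}}(P_0^S\|P_A^S)\le\varepsilon^2$, because $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$.

Under $P_A$, the cost of $A$ falls by $\Delta=|\beta|(2/9)^k\varepsilon$. The costs of other teams of size $k$ are unchanged, and all remaining costs change by at most $\varepsilon\le c_0$. So $\mathcal T_A=\{A\}$, and condition (a) of Lemma 7 holds.

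If $|S|\le k$, the fraction of teams $A$ contained in $S$ is at most $1/M$. Otherwise it is at most $|S|/K\le\Delta_0(S)/(c_0K)$. So condition (b) holds with $\kappa=\varepsilon^2$ and $\gamma=c_0K$.

Finally, $\kappa T\le c_1^2K^n\le M/16$ for small enough $c_1$, since $M\ge(K/k)^k$ and $k\ge n$. Lemma 7 gives regret at least
$$\min\Big\{\frac{\Delta T}2,\ \frac{c_0K}{16\varepsilon^2}\Big\}=\Omega\big(K^{1/3}T^{2/3}\big).\qquad\square$$
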